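# Learning Optimal Bidimensional Procurement Auctions without a Prior: Sample Complexity and Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer procures units of an item from agents whose costs and capacities are private and whose qualities are unknown. Agents can understate their capacities but cannot overstate them. The bandit auction of Bhat, Jain, Gujar and Narahari for this problem needs the joint distribution of cost and capacity to be known and regular. We determine the price of dropping both assumptions when costs and rewards lie in $[0,1]$ and capacities are at most $K$.

We begin with one agent of known quality. Learning a truthful mechanism with expected loss at most $\varepsilon K$ takes $\Theta(\min\{\sqrt K/\varepsilon^2,\,1/\varepsilon^3\})$ samples, up to a factor $\log(1/\varepsilon)$. The same bounds hold for loss $\varepsilon$ in the FedEx problem with $K$ deadlines and values in $[0,1]$.

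We then treat $n$ agents with i.i.d. types and unknown qualities, and a demand of $L$ units with $\max\{n,K\}\le L\le nK$. The benchmark is the optimal Bayesian auction that knows both the distribution and the qualities. The minimax regret of randomized dominant strategy incentive compatible and individually rational mechanisms is $\Theta(\sqrt{nL}+K^{1/3}L^{2/3})$, up to a factor $\log^3L$.

## 1 Introduction

An optimal auction is tailored to a distribution of private information. A buyer who enters a new market does not have that distribution. Consider a requester who needs many labels from a new pool of crowd workers. She does not know how accurate each worker is, what he must be paid, or how many tasks he can take. Nor does she know how the last two are related. Workers with a lot of time may be cheap hobbyists or expensive professionals.

Bhat, Jain, Gujar and Narahari [7] model such a buyer and design a mechanism, 2D-UCB, that elicits costs and capacities while learning qualities. It ranks agents by a virtual cost computed from a known distribution. It also assumes *regularity*: the virtual cost must be non-decreasing in cost and non-increasing in capacity. This rules out the market of expensive professionals. They leave a regret analysis and a lower bound as open questions.

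We answer these questions for a buyer who must learn the distribution too, and we do not assume regularity. Lotteries then become necessary. In the closely related FedEx problem, an optimal mechanism can need $2^K-1$ of them [23]. Applying the one-dimensional argument at each capacity separately gives a bound of $O(K/\varepsilon^2)$ samples, and it is not evident that any bound independent of $K$ exists. Our contributions are the following.

- For one agent of known quality, $O(\min\{\sqrt K/\varepsilon^2,1/\varepsilon^3\}\log(1/\varepsilon))$ samples suffice for expected loss $\varepsilon K$ (Theorem 4). For small $\varepsilon$, $\Omega(\min\{\sqrt K/\varepsilon^2,1/\varepsilon^3\})$ samples are necessary (Theorem 8). Both bounds also hold for the FedEx problem. Thus a private capacity raises the exponent from 2 to 3, and no further, however many values it takes.
- For $n$ agents with i.i.d. types and $\max\{n,K\}\le L\le nK$, we design a mechanism, 2D-PI, that knows neither the distribution nor the qualities. Its regret is $O((\sqrt{nL}+K^{1/3}L^{2/3})\log^3L)$ (Theorem 7). Truthful bidding is dominant for every reward realization, in expectation over the mechanism's coins. Every dominant strategy mechanism has worst-case regret $\Omega(\sqrt{nL}+K^{1/3}L^{2/3})$ (Theorem 9).

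The first regret term comes from the qualities and the second from the distribution. When $L$ is proportional to $nK$, the regret per unit is $K^{-1/2}+n^{-1/3}$ up to logarithmic factors.

The exponent 3 has a simple explanation. A truthful mechanism can be described by random prices that form a submartingale as the reported capacity grows. A bounded martingale can make about $\varepsilon^{-2}$ moves of size $\varepsilon$, each from one of $\varepsilon^{-1}$ price levels. This leaves $\varepsilon^{-3}$ decisions to be learnt.

## 2 Positioning of our Work

Iyengar and Kumar [19] and Malakhov and Vohra [20] derive optimal auctions with private capacities under regularity. Fiat et al. [16] solve the single-agent FedEx problem without regularity. Their solution repeatedly lowers a price or splits it while preserving its mean, and our Theorem 1 adapts this idea to capacities. Saxena et al. [23] use repeated splitting to prove lower bounds on menu size. Devanur et al. [10] study demands that can also be overstated. All these results take the distribution as given. Ray et al. [22] study prior-free procurement from capacitated sellers through competitive analysis.

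Sample complexity is settled up to logarithms for single-parameter bidders [18]. Devanur et al. [11] add an ordered signal, which is public rather than reported. In higher dimensions, Gonczarowski and Weinberg [17] obtain polynomial bounds when a bidder's parameters are independent, whereas correlated parameters can require exponentially many samples [14]. Closest to our upper bound, Di Gregorio et al. [13] use chaining to learn deterministic mechanisms for bilateral trade, which are described by monotone curves. Our price paths are random and need not be monotone. We know of no earlier nearly tight bound, or bound independent of $K$, for private capacities or deadlines.

Truthful bandit mechanisms were studied in [5, 12]. Babaioff et al. [3, 4] compute their payments by resampling bids, and [7] follows that approach. Chen et al. [8] study contextual procurement with private costs. Our mechanism needs no resampling. Following [7], we index rewards by the number of units bought from an agent, and our truthfulness guarantee uses this convention.

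We also borrow several standard tools. These are discounting prices to make a mechanism robust [6], martingale jump inequalities [21], successive elimination [15], using other bids as samples [24], the ex ante relaxation [2], dual updates in random order [1], and union bounds over lattice paths [9]. The main new steps are the one-sided uniform bound in Lemma 3 and the matching construction in Theorem 8.

## 3 Notation and Preliminaries

An auctioneer wants at most $L$ units from $n$ agents. Agent $i$ has a type $\theta_i=(c_i,k_i)\in\Theta=[0,1]\times\{1,\dots,K\}$, consisting of his cost per unit and his capacity. Types are independent with a common distribution $D$. We allow atoms and any dependence between cost and capacity. The agent may bid any $(\hat c_i,\hat k_i)\in\Theta$ with $\hat k_i\le k_i$.

A *reward realization* is a table $s$ in which $s_{ij}\in[0,1]$ is the reward of the $j$th unit bought from agent $i$. The entries are independent of each other and of the types, and $s_{ij}$ has mean $q_i$. The auctioneer knows only $n$, $K$ and $L$. She sees an entry by buying that unit.

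A mechanism collects bids and then buys units one at a time. It buys $x_i\le\hat k_i$ units from agent $i$, with $\sum_i x_i\le L$, and pays him $t_i$. His utility is $t_i-c_ix_i$. Each purchase is decided before its reward is seen, so the auctioneer's expected utility is $\mathbb E\sum_i(q_ix_i-t_i)$.

**Definition 1 (Menu).** A *menu* is a pair of functions $(X,T)$ on $\Theta$ with $0\le X(c,k)\le k$ such that, for all $c,\hat c$ and all $\hat k\le k$,
$$U(c,k):=T(c,k)-cX(c,k)\ \ge\ \max\{0,\ T(\hat c,\hat k)-cX(\hat c,\hat k)\}.$$
If a unit is worth $v\le1$ to the auctioneer, the *profit* of the menu is $\mathbb E_D[vX-T]$. The supremum over menus is $\mathrm{OPT}_1(v)$.

Requiring $X\le1$ and taking $v=1$ gives the FedEx problem [16]. There $1-c$ is the bidder's value, $k$ is his deadline, and $X-T$ is his payment.

**Definition 2 (Incentive Compatibility).** Consider the expected allocation and payment of an agent as functions of his own bid, with the expectation taken over the mechanism's coins.

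- The mechanism is *dominant strategy incentive compatible (DSIC)* if these form a menu for every agent, all bids of the others, and every $s$.
- It is *stochastic DSIC* if this holds after averaging over $s$, for every $q$.
- It is *Bayesian incentive compatible (BIC) for $(D,q)$* if this holds after averaging over $s$ and over the types of the others.

Each notion includes the corresponding participation constraint. A mechanism is *ex post individually rational (IR)* if $t_i\ge\hat c_ix_i$ always holds.

**Definition 3 (Regret).** Let $\mathrm{OPT}(D,q)$ be the supremum of the auctioneer's expected utility over mechanisms that know $(D,q)$ and are BIC for it. The *regret* of a mechanism is $\mathrm{OPT}(D,q)$ minus its expected utility under truthful bidding.

All functions are measurable. The letter $C$ denotes an absolute constant that may change from line to line.

## 4 Auction with Known Qualities

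In this section there is one agent, and the value $v\le1$ of a unit is known.

### 4.1 Characterization

We describe a price $v-y$ by the auctioneer's margin $y$. A *margin process* is a supermartingale $Y=(Y_1,\dots,Y_K)$ with values in $[0,1]$, indexed by capacity. For the $u$th unit, put
$$w(c,k)=(v-c)^+\mathbf 1[k\ge u],\qquad f(y,w)=y\,\mathbf 1[y\le w],\qquad \mathrm{Rev}^{u,v}_D(Y)=\mathbb E\,f(Y_k,w(c,k)),$$
where $(c,k)\sim D$ is independent of $Y$. Let $r_u(v)$ be the supremum of $\mathrm{Rev}_D^{u,v}$ over margin processes.

We use Strassen's theorem [25] in the following form. Suppose $Y,Y'$ take values in $[0,1]$ and $\mathbb E\min\{Y',z\}\le\mathbb E\min\{Y,z\}$ for all $z$. Then some Markov kernel carries the law of $Y$ to that of $Y'$ and has mean at most $y$ when started at $y$.

**Theorem 1.**

1. *Let $Y^1,\dots,Y^K$ be bounded supermartingales. For each $u\le\hat k$, buy one unit at the price $v-Y^u_{\hat k}$ if this price is at least $\hat c$. This rule is a menu, and so is the rule for each single $u$. Its profit is at least $\sum_u\mathrm{Rev}^{u,v}_D(Y^u)$, with equality for margin processes.*
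2. *For every menu there are margin processes, not depending on $D$, such that for every type*
$$vX(c,k)-T(c,k)\le\sum_{u\le k}\mathbb E f\big(Y^u_k,(v-c)^+\big).$$
3. *$\mathrm{OPT}_1(v)=\sum_{u=1}^K r_u(v)$. Each $r_u$ is non-decreasing and 1-Lipschitz. The optimal FedEx revenue is $r_1(1)$.*

*Proof.* We prove parts 1 and 2 for menus with $X(c,k)\le\kappa(k)$, where $\kappa$ is non-decreasing with integer values $0\le\kappa(k)\le k$. The units offered at capacity $k$ are then those with $u\le\kappa(k)$.

For part 1, an offered unit gives the agent at most $\mathbb E(v-c-Y^u_{\hat k})^+$, with equality if $\hat c=c$. This quantity is non-negative, and it is non-decreasing in $\hat k$ by Jensen's inequality. So truthful bidding is optimal. A margin $y\ge0$ earns exactly $f(y,w)$, and a margin $y<0$ earns at least $y=f(y,w)$.

For part 2, types with $c>v$ yield no positive profit, so assume $0\le c\le v$. For $x\ge0$ define
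$$A_k(x)=\max\Big\{0,\ \sup_{0\le c'\le v}\big[(v-c')x-U(c',k)\big]\Big\}.$$
This function is convex, non-decreasing and 1-Lipschitz, and $A_k(0)=0$. Since $U$ is non-decreasing in capacity, $A_{k+1}\le A_k$. Let $y_k$ be the right derivative of $A_k$.

At $x=X(c,k)$, incentive compatibility shows that the supremum is attained at $c'=c$, where it equals $vx-T(c,k)$. Suppose this is positive. Then a line of slope $v-c$ supports $A_k$ at $x$, so $y_k\le v-c$ on $[0,x)$. Since $A_k(x)=\int_0^xy_k$, we get
$$vX(c,k)-T(c,k)\le\int_0^{\kappa(k)}f(y_k(z),v-c)\,dz. \tag{1}$$
Inequality (1) is trivial if its left side is not positive.

Next, for every $b$,
$$\int_0^{\kappa(k)}\min\{y_k(z),b\}\,dz=\min_{0\le x\le\kappa(k)}\big[A_k(x)+(\kappa(k)-x)b\big].$$
The same identity holds for $y_{k+1}$ and $A_{k+1}$ on the same interval. When $\kappa(k)\ge1$, Strassen's theorem therefore gives a kernel $Q_k$ from the law of $y_k(z)$ to the law of $y_{k+1}(z)$, where $z$ is uniform on $[0,\kappa(k)]$.

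Start $Y^u$ at the first $k$ with $\kappa(k)\ge u$, at the value $y_k(z)$ with $z$ uniform on $[u-1,u]$. Give it the same value at smaller capacities, and let it evolve by $Q_k,Q_{k+1},\dots$. By induction on $k$, the laws of $Y^u_k$ for $u\le\kappa(k)$ sum to the image under $y_k$ of Lebesgue measure on $[0,\kappa(k)]$. With (1), this proves part 2.

For part 3, the choice $\kappa(k)=k$ gives the formula for $\mathrm{OPT}_1$. The choice $\kappa(k)=\mathbf 1[k\ge u]$ expresses $r_u(v)$ as a supremum of functions $v\,\mathbb EX-\mathbb ET$ with slopes in $[0,1]$. For $u=v=1$ this is the FedEx problem. ∎

### 4.2 Sufficient Conditions for Generalization

For a sequence $p=(p_1,\dots,p_K)$, let $\mathcal N_h(p)$ be the largest number of index pairs $k_1<k_1'\le k_2<k_2'\le\cdots$ with $|p_{k_i'}-p_{k_i}|\ge h$. Clearly $\mathcal N_h(p)\le K-1$. The next lemma is standard.

**Lemma 2.** *If $P$ is a submartingale or a supermartingale in $[0,1]$, then $\mathbb E\sum_k(P_{k+1}-P_k)^2\le1$ and $\mathbb E\,\mathcal N_h(P)\le4/h^2$.*

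*Proof.* Replacing $P$ by $1-P$ if necessary, assume it is a submartingale. For stopping times $\tau\le\tau'$ we have $\mathbb E[P_\tau(P_{\tau'}-P_\tau)]\ge0$. Hence $\mathbb E(P_{\tau'}-P_\tau)^2\le\mathbb EP_{\tau'}^2-\mathbb EP_\tau^2$. So the expected squared increments along any increasing sequence of stopping times sum to at most 1.

Now stop each time $P$ has moved by at least $h/2$ since the previous stop. Every interval $(k_i,k_i']$ counted by $\mathcal N_h$ contains a stop, and the expected number of stops is at most $4/h^2$. ∎

Let $\hat D$ be the empirical distribution of $m\ge1$ independent samples from $D$. Fix $\gamma\in(0,1/2]$ and $S\ge\max\{3,m,1/\gamma\}$, and put
$$\ell=\ln S,\quad B=\min\{\sqrt K,1/\gamma\},\quad J=\lceil\log_2(1/\gamma)\rceil,\quad h_j=2^{-j},\quad d_j=\min\{K,4^j\}.$$
Let $\alpha_0=0$ and $\alpha_J=1$, and let $\alpha_j=\min\{1,\gamma\sqrt{d_j2^j/B}\}$ for $0<j<J$. These numbers are non-decreasing. The *premium* $Z$ is an independent random variable that equals $16h_j$ with probability $\alpha_j-\alpha_{j-1}$, for $1\le j\le J$.

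Summing geometric series gives $\sum_{j\le J}\sqrt{d_jh_j}\le C\sqrt B$. Also $d_j\le2B\cdot2^j$ for $j\le J$. Therefore
$$\mathbb EZ\le16\sum_{j=1}^J\alpha_jh_j\le C\gamma,\qquad \sum_{j=1}^J\frac{d_j}{\alpha_j}\le\sum_{j=1}^J\Big(d_j+\frac{\sqrt{Bd_jh_j}}{\gamma}\Big)\le\frac{CB}{\gamma}. \tag{2}$$

A price path can overfit by dipping where the sample happens to be sparse. The premium wins back the sales lost in such dips, at every scale at once.

**Lemma 3.** *Let $a:\Theta\to[0,1]$ and $\psi:[0,9]\times\Theta\to\mathbb R$ satisfy $|\psi(p,\theta)|\le8a(\theta)$. Suppose that $\psi(p,\theta)+p\,a(\theta)$ is non-decreasing in $p$. With probability at least $1-1/S$ over the sample, every submartingale $P$ in $[0,1]$ satisfies*
$$\mathbb E_{\hat D}\,\psi(P_k,\theta)\le\mathbb E_D\,\psi(P_k+Z,\theta)+C\gamma\,\mathbb E_Da+\frac{C\ell B}{\gamma m}.$$
*Here $\theta=(c,k)$, $P$ and $Z$ are drawn independently.*

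*Proof.* Write $Dg$ and $\hat Dg$ for the means of a function $g$ on $\Theta$. For a sequence $p$, let $\varphi[p]$ be the function $\theta\mapsto\psi(p_k,\theta)+p_ka(\theta)$. It is non-decreasing in $p$, and $|\varphi[p]|\le17a$.

*The good event.* Let $|g|\le34$ and $0<\alpha\le1$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ and Markov's inequality give
$$|\hat Dg-Dg|\le\alpha D|g|+\frac{34z}{\alpha m}\quad\text{with probability at least }1-2e^{-z}. \tag{3}$$

Cut $\{1,\dots,K\}$ greedily into consecutive *blocks*, each of which is a single capacity or has probability at most $1/m$. Two consecutive blocks have total probability above $1/m$, so there are at most $2m$ blocks. A *staircase* is a sequence that is constant on blocks and whose values are multiples of $h_J$ in $[0,5]$. At most $(22S^2)^\nu\le S^{5\nu}$ staircases can be written with $\nu$ constant pieces.

We apply (3) to two families of functions.

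- For every $1\le j\le J$ and all staircases $b,b'$ with $\nu$ and $\nu'$ pieces, apply it to $\varphi[b]-\varphi[b']$, with $\alpha=\alpha_j$ and $z=8(\nu+\nu')\ell$.
- Apply it to $\varphi[5]$, and to $a\mathbf 1[k\ge k']$ for each $k'$ that starts a block, with $\alpha=\gamma$ and $z=8\ell$.

The total failure probability is at most $2J(\sum_{\nu\ge1}S^{-3\nu})^2+2(2S+1)S^{-8}\le1/S$. Assume from now on that there is no failure.

*Chaining from above.* Fix a sequence $p$ in $[0,1]$, and let $\bar p$ replace it on each block by its maximum there. For $1\le j\le J$, cut $\bar p$ into pieces, starting a new piece whenever it differs by at least $h_j$ from the first value of the current piece. The block maxima form a subsequence of $p$, so the number of pieces is $\nu_j\le1+\mathcal N_{h_j}(p)$.

On each piece, let $b_j$ be $6h_j$ plus the first value rounded down to a multiple of $h_j$. Let $b_0=5$ and $\nu_0=1$. Then
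$$\bar p+4h_j<b_j<\bar p+7h_j\quad(1\le j\le J),\qquad\text{so}\qquad b_0\ge b_1\ge\dots\ge b_J\ge p.$$
Put $g_j=\varphi[b_{j-1}]-\varphi[b_j]\ge0$. Since $\varphi[p]\le\varphi[b_0]-\sum_jg_j$, the good event gives
$$\hat D\varphi[p]\le D\Big(\varphi[b_J]+\sum_{j=1}^J\alpha_jg_j\Big)+17\gamma Da+\frac{C\ell}{m}\Big(\frac1\gamma+\sum_{j=1}^J\frac{\nu_{j-1}+\nu_j}{\alpha_j}\Big). \tag{4}$$

*Using the premium.* Summation by parts gives
$$\varphi[b_J]+\sum_{j=1}^J\alpha_jg_j=\sum_{j=1}^J(\alpha_j-\alpha_{j-1})\varphi[b_{j-1}].$$
On a block where $p$ varies by less than $h_J$, we have $b_{j-1}\le p+16h_j$ for all $j$. There the right side is at most $\mathbb E_Z\varphi[p+Z]$. There are at most $\mathcal N_{h_J}(p)$ other blocks. None of them is a single capacity, so each has probability at most $1/m$. The first term on the right of (4) is thus at most
$$\mathbb E_ZD\varphi[p+Z]+34\,\mathcal N_{h_J}(p)/m.$$

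Now draw $p$ from $P$. Lemma 2 gives $\mathbb E\nu_j\le5d_j$ and $\mathbb E\mathcal N_{h_J}\le4d_J$. By (2),
$$\mathbb E\hat D\varphi[P]\le\mathbb ED\varphi[P+Z]+17\gamma Da+\frac{C\ell B}{\gamma m}. \tag{5}$$

*Returning to $\psi$.* Let $\mu_k=\mathbb EP_k$. Replacing $\varphi$ by $\psi$ in (5) adds $(\mathbb EZ)Da+(D-\hat D)(a\mu_k)$ to the right side. The first term is at most $C\gamma Da$ by (2).

The sequence $\mu$ is non-decreasing in $[0,1]$, so it is a non-negative combination of indicators $\mathbf 1[k\ge k']$ with total weight at most 1. If $k'$ does not start a block, move it up to the next block start, or to $K+1$. This lowers $D(a\mathbf 1[k\ge k'])$ by at most $1/m$ and does not raise the empirical mean. The good event then gives $(D-\hat D)(a\mu_k)\le\gamma Da+C\ell/(\gamma m)$. ∎

### 4.3 2D-ERM: A Near-Optimal Auction from Samples

**Algorithm 1: 2D-ERM.** *Input:* $m$ samples, the value $v$, and parameters $\gamma,S$.

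1. For each $u$, find a margin process $\hat Y^u$ that maximizes $\mathrm{Rev}^{u,v}_{\hat D}$.
2. Output the menu of Theorem 1, part 1, with margins $\hat Y^u-Z$.

Step 1 is a linear program of size polynomial in $K$ and $m$, even if margins are confined to an interval $[y_0,1]$. To see this, form a grid from $y_0$, $1$ and the sampled values of $w$ between them. Round each $Y_k$ at random to its two neighbours in the grid, preserving the mean. This does not lower the empirical revenue, and it leaves $\mathbb E\min\{Y_k,z\}$ unchanged for $z$ in the grid. By Strassen's theorem, the only constraints linking the laws of the $Y_k$ are that these expectations be non-increasing in $k$.

**Theorem 4.** *Let $0<\varepsilon\le1/2$. With*
$$m=O\Big(\min\Big\{\frac{\sqrt K}{\varepsilon^2},\frac1{\varepsilon^3}\Big\}\log\frac1\varepsilon\Big)$$
*samples from any $D$, 2D-ERM outputs a menu whose expected profit is at least $\mathrm{OPT}_1(v)-\varepsilon K$. With the same number of samples, its first unit alone has expected loss at most $\varepsilon$ in the FedEx problem.*

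*Proof.* The output is a menu by Theorem 1. Fix $u$, and take $a=1$ and $\psi(p,\theta)=f(1-p,w(\theta))$. Then $\psi+p$ equals $p$ for $p<1-w$ and equals 1 otherwise, so Lemma 3 applies. With $P=1-\hat Y^u$, it gives
$$\mathrm{Rev}^{u,v}_{\hat D}(\hat Y^u)-\mathrm{Rev}^{u,v}_D(\hat Y^u-Z)\le C\gamma+\frac{C\ell B}{\gamma m}$$
with probability at least $1-1/S$. The left side is always at most 9. Moreover $\mathbb E\,\mathrm{Rev}^{u,v}_{\hat D}(\hat Y^u)\ge r_u(v)$, because the empirical revenue of each fixed process is unbiased.

Take $S=\gamma^{-5}$ and $m=\lceil\ell B/\gamma^2\rceil$, so that $m\le S$ for small $\gamma$. The expected loss for each $u$ is at most $C\gamma$. Let $\gamma$ be a small constant multiple of $\varepsilon$, and apply Theorem 1, part 3. ∎

With many agents, a typical agent may sell very little. We then need an error that scales with $r_u(v)$, and we obtain it by applying the premium on a logarithmic scale.

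**Lemma 5.** *Fix $u$ and $v$. Let $\hat Y$ maximize $\mathrm{Rev}^{u,v}_{\hat D}$ over margin processes in $[1/S,1]$. With probability at least $1-3/S$, the margin process $\tilde Y=e^{-\ell Z}\hat Y$ satisfies*
$$\mathrm{Rev}^{u,v}_D(\tilde Y)\ge(1-C\gamma\ell^2)\,r_u(v)-\frac{C\ell^2}{\gamma^2m}.$$

*Proof.* Write $r=r_u(v)$ and drop the superscripts. Take $a=w$ and $\psi(p,\theta)=f(e^{-\ell p},w)/\ell$. As $p$ grows, $\psi+pw$ first has slope $w$, then jumps upward when $e^{-\ell p}=w$, and then has slope $w-e^{-\ell p}\ge0$. By Jensen's inequality, $P=\ln(1/\hat Y)/\ell$ is a submartingale in $[0,1]$. With probability at least $1-1/S$, Lemma 3 gives
$$\mathrm{Rev}_{\hat D}(\hat Y)\le\mathrm{Rev}_D(\tilde Y)+C\gamma\ell\,\mathbb E_Dw+\frac{C\ell^2}{\gamma^2m}.$$
Constant margins show that $\Pr[w\ge y]\le r/y$. Hence $\mathbb E_Dw\le1/S+\ell r$.

Fix a margin process $Y^*$ with $\mathrm{Rev}_D(Y^*)\ge r-1/S$. Put $Y'=(1-\gamma)Y^*+1/S$, which lies in $[1/S,1]$. We have $Y'_k\le Y^*_k$ whenever $Y^*_k\ge1/(\gamma S)$. Therefore $\mathrm{Rev}_D(Y')\ge(1-\gamma)r-2/(\gamma S)$. By (3), with probability at least $1-2/S$,
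$$\mathrm{Rev}_{\hat D}(\hat Y)\ge\mathrm{Rev}_{\hat D}(Y')\ge(1-\gamma)\mathrm{Rev}_D(Y')-\frac{34\ell}{\gamma m}.$$
Combining these inequalities and using $S\ge m$ proves the claim. ∎

## 5 Auction with Unknown Qualities

The auctioneer will serve the agents one at a time and charge herself a shadow price $\lambda\in[0,1]$ for each unit of demand she uses. A unit from an agent of quality $q$ is then worth $q-\lambda$, which she must learn while buying.

### 5.1 Truthful Exploration of One Agent

Different bids reveal different amounts of information, and this can create an incentive to misreport. We therefore mix menus with weights that do not depend on the bid. The auctioneer will observe enough to compute the weights she needs, though not always the others.

Let $M\ge1$ be an integer, and put $\eta=1/M$ and $V=\{j\eta:-M\le j\le M\}$. Let $S\ge\max\{3,K,M\}$ and $\ell=\ln S$. Write $\bar s_j$ for the mean of the first $j$ entries in the agent's row of $s$.

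**Definition 4 (Schedule).** The *schedule of length $u$* hands out $u$ slots to values in $V$. Start with $V_1=V$. In round $j$, give one slot to each member of $V_j$ in increasing order, stopping as soon as $u$ slots have been given in total. After a complete round, set
$$V_{j+1}=\{v\in V_j:\ |v+\lambda-\bar s_j|\le\eta+\sqrt{\ell/j}\},$$
or $V_{j+1}=V_j$ if this set is empty. Let $\tau_{u,v}$ be the number of slots given to $v$.

**Algorithm 2: SERVE.** *Input:* a bid $(\hat c,\hat k)$, a shadow price $\lambda$, and margin processes $Y^{u,v}$ for $u\le K$ and $v\in V$.

1. Draw $u$ uniformly from $\{1,\dots,\hat k\}$.
2. For each $v\in V$, draw the price $p_v=v-Y^{u,v}_{\hat k}$. Call $v$ *accepted* if $p_v\ge\hat c$.
3. Follow the schedule of length $u$ for as long as $V_j$ contains an accepted value. For each slot of an accepted $v$, buy one unit at the price $p_v$.
4. Select at most one accepted value, choosing $v$ with probability $\tau_{u,v}/u$. If $v$ is selected, buy $\hat k-u$ more units at the price $p_v$.

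**Lemma 6.** *SERVE uses only observed rewards and buys at most $\hat k$ units, each at a price in $[\hat c,1]$. For every reward realization, its expected allocation and payment form a menu.*

*Suppose further that $\varepsilon\in[0,1]$ and that $\mathrm{Rev}^{u,v}_D(Y^{u,v})\ge(1-\varepsilon)r_u(v)-\delta$ for all $u$ and all $v\in V$. Then the allocation $x$ and payment $t$ of a truthful agent of quality $q$, with type drawn from $D$, satisfy*
$$\mathbb E[(q-\lambda)x-t]\ge(1-\varepsilon)\,\mathrm{OPT}_1(q-\lambda-2\eta)-2\eta\,\mathbb Ex-K\delta-CM\ell^3.$$

*Proof.* Every complete round in step 3 buys at least one unit, so $\bar s_j$ is known after round $j$. The sets $V_j$ are nested, so no accepted value receives a slot after step 3 ends. Thus $\tau_{u,v}$ is known for every accepted $v$. Steps 3 and 4 buy at most $u$ and $\hat k-u$ units.

Given $u$ and the prices, the expected quantity bought for an accepted $v$ is $\hat k\tau_{u,v}/u$. Averaging over $u$ cancels the factor $\hat k$. So the expected outcome is the sum over all $(u,v)$ of the single-unit menus of Theorem 1, part 1, with weights $\tau_{u,v}/u$. These weights do not depend on the bid, and they sum to 1 for each $u$. The outcome is therefore a menu.

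Put $v^\circ=q-\lambda$, $\Delta_v=|v-v^\circ|$ and $z_{u,v}=\Pr[k\ge u,\ c\le v-Y^{u,v}_k]$. Rewards and types are independent, so
$$\mathbb E[v^\circ x-t]=\sum_{u,v}\frac{\mathbb E\tau_{u,v}}u\Big[\mathrm{Rev}^{u,v}_D(Y^{u,v})+(v^\circ-v)z_{u,v}\Big],\qquad\mathbb Ex=\sum_{u,v}\frac{\mathbb E\tau_{u,v}}uz_{u,v}.$$
The bracket is at least
$$(1-\varepsilon)r_u(v^\circ-2\eta)-\delta-2\eta z_{u,v}-\Delta_v\mathbf 1[\Delta_v>2\eta]. \tag{6}$$
For $v\ge v^\circ-2\eta$, this follows from the monotonicity of $r_u$. For smaller $v$, it follows from the Lipschitz property.

It remains to sum the last term of (6). By Hoeffding's inequality, $|\bar s_j-q|\le\sqrt{\ell/j}$ for all $j\le K$, except with probability $2K/S^2$. The exceptional event contributes at most $2K\cdot2K/S^2\le4$.

Outside this event, the value nearest to $v^\circ$ is never removed, and $v\in V_{j+1}$ implies $\Delta_v\le\eta+2\sqrt{\ell/j}$. So $\tau_{u,v}\le1+16\ell/\Delta_v^2$ whenever $\Delta_v>2\eta$. Hence
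$$\sum_{u\le K}\frac1u\sum_{v:\,\Delta_v>2\eta}\tau_{u,v}\Delta_v\le(1+\ln K)\cdot CM\ell(1+\ln M)\le CM\ell^3.$$
Theorem 1, part 3, completes the proof. ∎

### 5.2 2D-PI: A Prior-Independent Learning Mechanism

**Algorithm 3: 2D-PI.** Set $S=L^5$, $\gamma=\frac12(K/L)^{1/3}$, $M=\lceil\sqrt{L/n}\rceil$ and $\lambda_1=0$. Put the agents in a uniformly random order $i_1,\dots,i_n$. For $j=1,\dots,n$:

1. Stop if fewer than $K$ units of demand remain.
2. For each $u\le K$ and $v\in V$, compute the process of Lemma 5, using the first $j-1$ bids as samples. If $j=1$, use the constant margin 1.
3. Run SERVE on agent $i_j$ with these processes and the shadow price $\lambda_j$.
4. Let $\lambda_{j+1}$ be the point of $[0,1]$ nearest to $\lambda_j+(x_{i_j}-L/n)/\sqrt{KL}$.

**Theorem 7.** *Let $\max\{2,n,K\}\le L\le nK$. Then 2D-PI is DSIC and ex post IR, and it never pays more than 1 for a unit. For every $D$ and $q$, its regret is at most*
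$$C\big(\sqrt{nL}+K^{1/3}L^{2/3}\big)\ln^3L.$$

*Proof.* Step 1 ensures that at most $L$ units are bought. An agent's bid affects neither whether he is served nor the shadow price and processes used for him. The incentive and price claims therefore follow from Lemma 6.

*The benchmark.* Fix a mechanism that is BIC for $(D,q)$. It induces a menu for each agent $i$, with expected quantity $x_i^*$ and profit $\pi_i^*$ at the value $q_i$. Replace each menu with $\pi_i^*<0$ by the zero menu. Then $0\le\pi_i^*\le x_i^*\le K$ and $\sum_ix_i^*\le L$. It suffices to compete with $\Pi^*=\sum_i\pi_i^*\le L$. For $\varepsilon,\lambda\in[0,1]$,
$$(1-\varepsilon)\,\mathrm{OPT}_1(q_i-\lambda-2\eta)\ge(1-\varepsilon)\big(\pi_i^*-(\lambda+2\eta)x_i^*\big)\ge\pi_i^*-\lambda x_i^*-(\varepsilon+2\eta)x_i^*. \tag{7}$$

*Learning errors.* Let $\varepsilon=\min\{1,C\gamma\ell^2\}$. At position $j\ge2$, Lemma 5 gives the hypothesis of Lemma 6 with $\delta_j=C\ell^2/(\gamma^2(j-1))$, except with probability $3K(2M+1)/S\le9/L^3$. In the exceptional case, and at $j=1$, the hypothesis holds with $\delta_j=1$. Thus $\mathbb E\sum_j\delta_j\le C\ell^3/\gamma^2$.

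Let $n'$ be the number of agents served. The event $\{j\le n'\}$ and the price $\lambda_j$ are determined by the history before position $j$. Apply Lemma 6 and (7), conditionally on this history and on $i_j$. The auctioneer's expected utility is at least
$$\mathbb E\sum_{j\le n'}\big[\pi^*_{i_j}+\lambda_j(x_{i_j}-x^*_{i_j})\big]-(\varepsilon+4\eta)L-\frac{CK\ell^3}{\gamma^2}-CnM\ell^3. \tag{8}$$
By the choice of parameters, the subtracted terms are within the claimed bound.

*The random order.* Given the history, $i_j$ is uniform among the remaining agents, who form a uniformly random set of size $n-j+1$. The average of $\pi^*$ over this set has variance at most $KL/(n(n-j+1))$, and the same holds for $x^*$. In each case the standard deviations sum over $j$ to at most $2\sqrt{KL}$. Writing $e_j=x_{i_j}-L/n$, the expectation in (8) is therefore at least
$$\mathbb E\Big[\frac{n'}n\Pi^*+\sum_{j\le n'}\lambda_je_j\Big]-4\sqrt{KL}. \tag{9}$$

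*The shadow price.* For every $\lambda\in[0,1]$, step 4 gives
$$(\lambda_{j+1}-\lambda)^2\le(\lambda_j-\lambda)^2+\frac{2(\lambda_j-\lambda)e_j}{\sqrt{KL}}+\frac{e_j^2}{KL}.$$
We have $\sum_{j\le n'}e_j^2\le KL+L^2/n\le2KL$. Summing yields
$$\sum_{j\le n'}\lambda_je_j\ge\lambda\sum_{j\le n'}e_j-2\sqrt{KL}.$$
If $n'=n$, take $\lambda=0$. Otherwise more than $L-K$ units were bought, so $\sum_{j\le n'}e_j\ge(1-n'/n)\Pi^*-K$, and we take $\lambda=1$. In both cases the bracket in (9) is at least $\Pi^*-K-2\sqrt{KL}$. Finally, $K\le\sqrt{KL}\le K^{1/3}L^{2/3}$. ∎

## 6 Lower Bounds

### 6.1 Sample Complexity

**Theorem 8.** *There is an absolute constant $a_0\in(0,1]$ with the following property. For all $K,m\ge1$ there is a random distribution $D$ such that every rule mapping $m$ samples to a menu has expected loss at least*
$$a_0K\min\{K^{1/4}m^{-1/2},\ m^{-1/3}\}$$
*relative to $\mathrm{OPT}_1(1)$. For the FedEx problem, the bound holds without the leading factor $K$. In particular, for $\varepsilon<a_0$, either guarantee of Theorem 4 requires $\Omega(\min\{\sqrt K/\varepsilon^2,1/\varepsilon^3\})$ samples.*

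*Proof.* An average of menus is a menu, so we may take the rule to be deterministic. For a small constant $a_1>0$, put
$$N=\min\{\lceil K/2\rceil,\lceil m^{2/3}\rceil\},\qquad G=8\lceil\sqrt N\rceil,\qquad\beta=a_1N^{1/4}m^{-1/2}.$$
Then $G^2\le256N$ and $\beta G\le Ca_1$, so we may assume $\beta\le1/(32G)$.

*The distribution.* Let $y_i=(1+i/G)/2$ for $0\le i\le G$. For $1\le t\le N$ and odd $i$, let $\sigma_{t,i}$ be independent uniform signs. Put $\sigma_{t,i}=0$ for even $i$. The capacity is $K-N+t$, where the *level* $t$ is uniform on $\{1,\dots,N\}$. Given $t$, the surplus $w=1-c$ takes values in $\{0,y_0,\dots,y_G\}$, with
$$y_i\Pr[w\ge y_i\mid t]=\tfrac14+\beta\sigma_{t,i}. \tag{10}$$

When $\beta=0$, each of $y_0,\dots,y_{G-1}$ has mass between $1/(8G)$ and $1/(2G)$. The sign $\sigma_{t,i}$ moves mass at most $2\beta\le1/(16G)$ between $y_{i-1}$ and $y_i$. So the distribution is well defined.

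For odd $i$, call the two types with level $t$ and $w\in\{y_{i-1},y_i\}$ the *cell* $(t,i)$. Given $t$, this cell has probability in $[1/(4G),1/G]$. Neither this probability nor the probability of any type outside the cells depends on $\sigma$.

The units $u\le K-N+1$, of which there are at least $K/2$, are available at every level. By Theorem 1, it suffices to show an expected loss of $\beta/10$ for each of them, since the loss on every other unit is non-negative. For the FedEx problem, use the proof of Theorem 1 with $\kappa=1$.

*An auctioneer who knows the signs.* Define a walk that starts at the odd index $I_0=G/2+1$. At step $t$, it stays put if $I_{t-1}\in\{0,G\}$ or $\sigma_{t,I_{t-1}}=1$. Otherwise it moves by $\pm1$ with equal probability. For each fixed $\sigma$, the sequence $y_{I_t}$ is a martingale.

The position $I_{t-1}$ is independent of the signs at level $t$. Therefore $\mathbb E\sigma_{t,I_t}=\frac12\Pr[I_{t-1}\text{ is odd}]$. By Chebyshev's inequality, the walk reaches $\{0,G\}$ with probability at most $1/9$. If it does not, each even position follows an odd one, so at least half of $I_0,\dots,I_{N-1}$ are odd. By (10),
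$$\mathbb E\,r_u(1)\ge\tfrac14+\tfrac29\beta. \tag{11}$$

*An auctioneer who sees the sample.* Let $\xi_{t,i}$ be the posterior mean of $\sigma_{t,i}$. Consider any margin process $Y$ chosen from the sample, and index it by level. Now let $I_t$ be the least index with $y_{I_t}\ge Y_t$. Raising the margin to $y_{I_t}$ does not lower the revenue. So the posterior expected revenue of $Y$ is at most
$$\frac14+\frac\beta N\,\mathbb E_Y\sum_t\xi_{t,I_t}.$$

Since $|I_{t+1}-I_t|\le1+2G|Y_{t+1}-Y_t|$, Lemma 2 gives $\mathbb E_Y\sum_t(I_{t+1}-I_t)^2\le2N+8G^2\le2050N$. Put $\Lambda=20550$ and
$$W=\max_{i_1,\dots,i_N}\Big[\Lambda\sum_{t=1}^N\xi_{t,i_t}-\sum_{t=1}^{N-1}(i_{t+1}-i_t)^2\Big].$$
Every margin process then has posterior expected revenue at most
$$\frac14+\beta\,\frac{2050N+W}{\Lambda N}. \tag{12}$$

We show that $\mathbb EW\le5N$. Condition on which cell, if any, contains each sample, and let $m_{t,i}$ be the count in cell $(t,i)$. The variables $\xi_{t,i}$ are then independent, have mean zero, and lie in $[-1,1]$.

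Let $P_+$ and $P_-$ be the laws of the observations in one cell under its two signs. Then
$$\mathbb E\xi_{t,i}^2=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le C\beta^2G^2m_{t,i}.$$
The last step uses subadditivity of the squared Hellinger distance. Each observation has two outcomes, whose probabilities are at least $1/16$ and change by at most $16\beta G$ with the sign.

Since $e^{\Lambda\xi}\le1+\Lambda\xi+e^\Lambda\xi^2$ for $|\xi|\le1$, the conditional mean of $e^{\Lambda\xi_{t,i}}$ is at most $e^{\zeta m_{t,i}}$, where $\zeta=Ce^\Lambda\beta^2G^2$. For small $a_1$ we have $\zeta\le1$ and $2\zeta m/G\le N$.

The number of samples in the cells of a fixed path $(i_t)$ is binomial, with success probability at most $1/G$. Removing the conditioning gives
$$\mathbb E\exp\Big(\Lambda\sum_t\xi_{t,i_t}\Big)\le\exp(2\zeta m/G)\le e^N.$$
We sum over paths and use $\sum_{d\in\mathbb Z}e^{-d^2}<2$ to obtain
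$$\mathbb EW\le\ln\mathbb Ee^W\le\ln\big((G+1)2^Ne^N\big)\le5N.$$
The mean of (12) is therefore at most $\frac14+\frac\beta{10}$. With (11), the expected loss on the unit is at least $\beta/10$. The choice of $N$ and $\beta$ gives the stated bound. ∎

### 6.2 Regret

**Theorem 9.** *Let $\max\{n,K\}\le L\le nK$. For every stochastic DSIC mechanism there are $D$ and $q$, with Bernoulli rewards, on which its regret is $\Omega(\sqrt{nL}+K^{1/3}L^{2/3})$.*

*Proof.* It suffices to obtain each term on some instance.

*Unknown qualities.* Let every agent have cost $1/2$ and capacity $k_0=\lfloor L/n\rfloor$. Draw each $q_i$ independently and uniformly from $\{\frac12-\Delta,\frac12+\Delta\}$, where $\Delta=1/(8\sqrt{k_0})$. Offering the price $1/2$ to the better agents earns $nk_0\Delta/2$ on average.

The mechanism must pay at least $1/2$ per unit in expectation. So it earns at most $\frac\Delta2(\mathbb E_+x_i-\mathbb E_-x_i)$ from agent $i$, where the subscript indicates his quality. It sees at most $k_0$ of his rewards. By Pinsker's inequality, their two laws are within total variation distance $\sqrt{8k_0\Delta^2}\le1/2$. The average regret is thus at least $nk_0\Delta/4=\Omega(\sqrt{nL})$.

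*Unknown distribution.* If $L\ge K^{5/2}$, then $\sqrt{nL}\ge L/\sqrt K\ge K^{1/3}L^{2/3}$ and we are done. Otherwise put $m=\lfloor L/K\rfloor\le K^{3/2}$. The loss in Theorem 8 is then $a_0Km^{-1/3}$. Let $D_\sigma$ be the random distribution of that theorem, and let $O_\sigma$ be its value of $\mathrm{OPT}_1(1)$.

Set all qualities to 1, and put $\rho=a_0/(4e^2)$. Each agent is independently *active* with probability $\rho m/n$, in which case his type is drawn from $D_\sigma$. Otherwise his type is $(1,1)$, and no menu earns a positive profit from him.

Given the other bids, the mechanism offers agent $i$ a menu. By Markov's inequality, with probability at least $1/2$ at most $m$ other agents are active. On that event, the menu is a randomized function of at most $m$ samples from $D_\sigma$. By Theorem 8, the mechanism's average utility is at most
$$\rho m\big(\mathbb EO_\sigma-\tfrac12a_0Km^{-1/3}\big).$$

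An auctioneer who knows $\sigma$ can offer the agents, in a fixed order, a menu built from margin processes whose profit under $D_\sigma$ is arbitrarily close to $O_\sigma$. She buys nothing from agents of cost 1, who are indifferent, and stops after serving $m$ agents of lower cost. This mechanism is DSIC and buys at most $mK\le L$ units. If $A$ is the number of active agents, stopping costs her at most
$$K\,\mathbb E(A-m)^+\le K\,\mathbb E\binom A{m+1}\le K\frac{(\rho m)^{m+1}}{(m+1)!}\le K(e\rho)^2.$$
The average regret is therefore at least
$$K\big(\tfrac12a_0\rho\,m^{2/3}-e^2\rho^2\big)\ge\tfrac14a_0\rho Km^{2/3}=\Omega(K^{1/3}L^{2/3}).\qquad∎$$

## 7 Conclusion

We have determined, up to logarithmic factors, how many samples a near-optimal mechanism for one capacitated agent requires. We have done the same for the regret of a dominant strategy auction that learns both the qualities and a common type distribution. Both answers rest on the martingale structure of truthful prices.

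Three questions remain. The first is whether the logarithmic factors can be removed. The second concerns weaker incentives: Theorem 9 does not cover mechanisms that need only be BIC when types are identically distributed, and we do not know whether they can do better. The third is the sample complexity when a few large suppliers compete and past bids are available. In that regime $K$ is comparable to $L$, and our reduction to single agents loses too much.

## References

[1] S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.

[2] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.

[3] M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015.

[4] M. Babaioff, R. Kleinberg and A. Slivkins. Multi-parameter mechanisms with implicit payment computation. EC, 2013.

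[5] M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.

[6] M.-F. Balcan, A. Blum, J. D. Hartline and Y. Mansour. Mechanism design via machine learning. FOCS, 2005.

[7] S. Bhat, S. Jain, S. Gujar and Y. Narahari. An optimal bidimensional multi-armed bandit auction for multi-unit procurement. arXiv:1502.06934, 2015; *Annals of Mathematics and Artificial Intelligence*, 2019.

[8] Y. Chen, S. Feng and S. Zhao. Contextual procurement auctions with bandit learning. arXiv:2607.05813, 2026.

[9] J. T. Cox, A. Gandolfi, P. S. Griffin and H. Kesten. Greedy lattice animals I: Upper bounds. *Annals of Applied Probability*, 1993.

[10] N. R. Devanur, N. Haghpanah and C.-A. Psomas. Optimal multi-unit mechanisms with private demands. EC, 2017.

[11] N. R. Devanur, Z. Huang and C.-A. Psomas. The sample complexity of auctions with side information. STOC, 2016.

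[12] N. R. Devanur and S. M. Kakade. The price of truthfulness for pay-per-click auctions. EC, 2009.

[13] S. Di Gregorio, P. Dütting, F. Fusco and C. Schwiegelshohn. Nearly tight regret bounds for profit maximization in bilateral trade. arXiv:2509.22563, 2025.

[14] S. Dughmi, L. Han and N. Nisan. Sampling and representation complexity of revenue maximization. WINE, 2014.

[15] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 2006.

[16] A. Fiat, K. Goldner, A. R. Karlin and E. Koutsoupias. The FedEx problem. EC, 2016.

[17] Y. A. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-ε multi-dimensional revenue maximization. FOCS, 2018.

[18] C. Guo, Z. Huang and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. STOC, 2019.

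[19] G. Iyengar and A. Kumar. Optimal procurement mechanisms for divisible goods with capacitated suppliers. *Review of Economic Design*, 2008.

[20] A. Malakhov and R. V. Vohra. An optimal auction for capacity constrained bidders: A network perspective. *Economic Theory*, 2009.

[21] G. Pisier and Q. Xu. The strong p-variation of martingales and orthogonal series. *Probability Theory and Related Fields*, 1988.

[22] A. Ray, D. Mandal and Y. Narahari. Profit maximizing prior-free multi-unit procurement auctions with capacitated sellers. arXiv:1504.01020, 2015.

[23] R. R. Saxena, A. Schvartzman and S. M. Weinberg. The menu complexity of "one-and-a-half-dimensional" mechanism design. SODA, 2018.

[24] I. Segal. Optimal pricing mechanisms with unknown demand. *American Economic Review*, 2003.

[25] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.
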